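# A zero-forcing approach to the design of channel-order coherent equalizers for passive linear quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coherent equalizer is a quantum system which restores the input field of a quantum channel in the mean-square sense. For a passive linear channel with $m$ modes and thermal inputs, we obtain a passive equalizer with at most $m$ modes from one semidefinite program, without factorization or rank assumptions. If the signal components have equal intensities and the environment has a single temperature, this equalizer is optimal among passive equalizers of all orders, and its error has a closed form. In this setting we also solve exactly two extensions, one with active linear equalizers and one with norm-bounded channel uncertainty. For equal signal intensities and an arbitrary thermal environment, the error is at most $2.62$ times the optimum. Unequal signal intensities contribute an explicit additional factor. For square, stably invertible channels with equal signal intensities, the error is at most twice the known frequency-wise lower bound, and passive equalizers of higher order cannot improve this constant.

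*Key words:* Coherent equalization, zero forcing, robust control, linear quantum systems

## 1 Introduction

A quantum field $u$ sent through a communication channel is distorted by the channel dynamics and mixed with an environment field $w$. In coherent equalization, the received field $y$ drives a second quantum system whose output $\hat u$ should reproduce $u$. Unlike its classical counterpart, this filter must preserve commutation relations. In particular, a passive filter cannot have gain above one.

The problem was introduced by Ugrinovskii and James [1–4]. With $P_e$ denoting the power spectrum density of $e=\hat u-u$, the task is to attain or approximate

$$\gamma_\circ^2\triangleq\inf\ \sup_\omega\|P_e(i\omega)\|, \tag{1}$$

where the infimum is over physically realizable passive equalizers of all orders. A formulation with an LQG cost is studied in [6].

Reference [4] solves (1) under a condition which makes the gain constraint inactive, as happens when the noise is strong. Ugrinovskii and Xiao [5] keep the constraint and treat (1) as a two-disk $H_\infty$ problem. Their main result [5, Theorem 2] gives a low-order equalizer with error below a prescribed level. It requires a spectral factorization, several rank and stabilizability conditions, a Riccati solution and the feasibility of two sets of linear matrix inequalities (LMIs). These conditions are only sufficient, and the distance to $\gamma_\circ^2$ is estimated afterwards from a frequency-wise lower bound $\nu^2$ [5, Theorem 3]. The gap between the two bounds, active equalizers and model uncertainty are among the open questions listed in [5]. General convex methods for multi-disk problems [7,8] approach the optimum by letting the filter order grow.

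In this paper the order is kept at the number $m$ of channel modes, and the comparison with (1) is proved in advance. The main contribution, Theorem 2, applies to every passive channel with thermal inputs. One semidefinite program yields a passive equalizer with at most $m$ modes and the following properties.

- It attains $\gamma_\circ^2$, which is found in closed form, when the system is *uniform* (Definition 1). This class contains all channels with equal signal intensities and a single-temperature environment, including vacuum. It also contains the benchmark of [4,5] at every noise level.
- For equal signal intensities and any thermal environment, its error is at most $\varphi^2\gamma_\circ^2$, where $\varphi=(1+\sqrt5)/2$. For unequal intensities the bound is multiplied by the condition number of $2I+\Sigma_u$, where $\Sigma_u$ is the signal intensity matrix.
- For square, stably invertible channels with equal signal intensities, its error is at most $2\nu^2$.

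Theorem 3 shows that the last constant is sharp, so the gap observed in [5] cannot be closed in general. Theorem 4 solves exactly a minimax problem with norm-bounded channel uncertainty and scalar bounds on the intensities. Theorem 5 treats active linear equalizers, exactly for uniform systems and within any factor above $3$ in general.

The closest earlier idea is due to Hassibi, Erdogan and Kailath [9]. For classical square channels and filters with no gain constraint, they showed that a scaled channel inverse is $H_\infty$ optimal in the minimum-phase case, and that otherwise no causal filter improves on the zero filter. We determine what this structure achieves under the gain constraint and for non-square channels. The scalar minimization in our closed-form results was solved in [2, Lemma 2] for a scalar channel at one frequency. The new point is that it gives the causal optimum of a dynamic multivariable channel, once the channel gain is replaced by a constant $\delta$ defined below. The construction of inverses in Section 3 adapts known work on the Leech problem [10,11].

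Section 2 states the problem and relates equalizers to left inverses of the channel. Section 3 constructs such inverses from LMIs. Section 4 contains the main results and the algorithm, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

A transfer function is *stable* if it is proper and rational with all poles in $\operatorname{Re}s<0$. It is a *contraction* if it is stable and $\|\cdot\|_\infty\le1$. Here $\|\cdot\|_\infty$ is the supremum of the spectral norm over $s=i\omega$, $\omega\in\bar{\mathbf R}=\mathbf R\cup\{\pm\infty\}$. Relations involving the conjugate transpose $\dagger$ are understood on this axis. Degree means McMillan degree, and $|\cdot|$ is the Euclidean norm.

### 2.1 Passive linear quantum channels

A passive linear quantum system with $m$ modes has a square, stable transfer function of degree at most $m$ which is paraunitary, i.e., unitary on the imaginary axis. Conversely, each such function is realized by a passive system with at most $m$ modes [12]. As in [5], the channel is a system of this kind, and the field available to the equalizer is

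$$y=G_{11}u+G_{12}w,\qquad G_{11}G_{11}^\dagger+G_{12}G_{12}^\dagger=I. \tag{2}$$

The vectors $u$ and $y$ have dimensions $n$ and $n_y$. The inputs $u,w$ are uncorrelated zero-mean thermal white noises with intensity matrices $\Sigma_u\ge0$ and $\Sigma_w\ge0$. Let $\sigma$ and $\sigma_+$ be the smallest and largest eigenvalues of $\Sigma_u$, and put

$$N=G_{12}(\Sigma_w^T)^{1/2},\qquad b=1+\sigma,\qquad \varkappa=\frac{2+\sigma_+}{2+\sigma}.$$

Thus $\varkappa=1$ if $\Sigma_u=\sigma I$, and in particular if $n=1$.

**Definition 1.** The system is *uniform* if $\Sigma_u=\sigma I$ and, for some constants $\tau\ge0$ and $\tau_1\in\mathbf R$,

$$NN^\dagger=\tau I-\tau_1G_{11}G_{11}^\dagger. \tag{3}$$

By (2), any channel with $\Sigma_w=\tau I$ satisfies (3) with $\tau_1=\tau$. The form (3) is preserved when the outputs pass through identical beam splitters which add thermal noise of another intensity.

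### 2.2 The coherent equalization problem

A *passive equalizer* is a stable paraunitary $H(s)$ mapping $\operatorname{col}(y,z)$ to $\operatorname{col}(\hat u,\hat z)$, where $z$ is in the vacuum state [5, Definition 1]. Its *error* is $\|P_e\|_\infty$. Let $H_{11}$ be the block from $y$ to $\hat u$, and write $F=H_{11}G_{11}$. Rearranging [5, equations (7), (9), (10)] gives $P_e=P(H_{11})$, where

$$P(H_{11})\triangleq(F-I)\Sigma_u^T(F-I)^\dagger+2I-F-F^\dagger+H_{11}NN^\dagger H_{11}^\dagger. \tag{4}$$

We need a standard realization formula. For a block matrix $V$ with $\|V\|\le1$ and square $V_{11}$, define

$$S_V(s)=V_{22}+\lambda V_{21}(I-\lambda V_{11})^{-1}V_{12},\qquad \lambda=\frac{1-s}{1+s}.$$

For $\operatorname{Re}s>0$ and a given vector $y$, the equation

$$V\operatorname{col}(\lambda\xi,y)=\operatorname{col}(\xi,v) \tag{5}$$

has a unique solution $(\xi,v)$, and $v=S_V(s)y$. Hence $|v|^2\le|y|^2-(1-|\lambda|^2)|\xi|^2$. It follows that $S_V$ is a contraction, of degree at most the size of $V_{11}$. If $V$ is unitary, equality holds and $S_V$ is paraunitary.

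The next lemma is the classical lossless embedding [13].

**Lemma 1.** *Every contraction of degree at most $m$ is the top-left block of a square, stable, paraunitary transfer function of degree at most $m$.*

**Proof.** By the non-strict bounded real lemma [13], the contraction equals $S_V$ for some $V$ with $\|V\|\le1$ and $V_{11}$ of size at most $m$. The matrix

$$\hat V=\begin{bmatrix}V&(I-VV^\dagger)^{1/2}\\(I-V^\dagger V)^{1/2}&-V^\dagger\end{bmatrix}$$

is unitary. Partition it so that $\hat V_{11}=V_{11}$. Then $S_{\hat V}$ has the required properties. ∎

Thus (1) is the infimum of $\|P(H_{11})\|_\infty$ over all contractions. Optimizing separately at each frequency gives

$$\nu^2\triangleq\sup_{\omega}\ \min_{\|Z\|\le1}\|P(Z)(i\omega)\|\le\gamma_\circ^2, \tag{6}$$

where $Z$ is a constant matrix. The number $\nu^2$ is the supremum, over frequency grids, of the lower bounds in [5, Theorem 3].

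### 2.3 A zero-forcing formulation of the problem

A *left inverse* is a stable $L$ with $LG_{11}=I$. Define

$$\delta\triangleq\sup\{1/\|L\|_\infty:\ L\text{ is a left inverse}\},$$

with $\delta=0$ if there is none. Since $G_{11}$ is a contraction, every left inverse satisfies

$$LL^\dagger\ge LG_{11}G_{11}^\dagger L^\dagger=I, \tag{7}$$

so $\delta\le1$. The following lemma extracts a left inverse from any equalizer whose error is below $2+\sigma$.

**Lemma 2.** *Let $H_{11}$ be stable. Where $F$ is invertible, put $K=F^{-1}$ and $L=KH_{11}$.*

*(i) If $F+F^\dagger$ is not positive definite at some frequency, then $x^\dagger P(H_{11})x\ge2+\sigma$ there for some unit vector $x$.*

*(ii) Otherwise $L$ is a left inverse, and for some frequency and some unit vector $x$,*

$$0<|F^\dagger x|\le\delta\,|H_{11}^\dagger x|. \tag{8}$$

*(iii) Let $a=2+\sigma-\gamma^2>0$. At any frequency where $\|H_{11}\|\le1$ and $P(H_{11})\le\gamma^2I$, we have $F+F^\dagger>0$ and*

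$$LL^\dagger\le KK^\dagger,\qquad \sigma I+LNN^\dagger L^\dagger\le b(K+K^\dagger)-aKK^\dagger. \tag{9}$$

**Proof.** Since $\Sigma_u^T\ge\sigma I$, equation (4) gives

$$P(H_{11})\ge(2+\sigma)I-b(F+F^\dagger)+\sigma FF^\dagger+H_{11}NN^\dagger H_{11}^\dagger. \tag{10}$$

This proves (i) and the positivity in (iii). In the setting of (iii), the right-hand side of (10) is at most $\gamma^2I$, and $H_{11}H_{11}^\dagger\le I$. Multiplying these two inequalities by $K$ on the left and $K^\dagger$ on the right gives (9).

In case (ii), $F+F^\dagger\ge\epsilon I$ on $\bar{\mathbf R}$ for some $\epsilon>0$. For each vector $x$, the function $\operatorname{Re}x^\dagger F(s)x$ is bounded and harmonic in $\operatorname{Re}s>0$, so the inequality extends to that half-plane. Hence $K$ is bounded there, and $L$ is a left inverse. Choose a frequency and a unit vector $v$ with $|L^\dagger v|=\|L\|_\infty\ge1/\delta$. Since $F^\dagger K^\dagger v=v$ and $H_{11}^\dagger K^\dagger v=L^\dagger v$, the vector $x=K^\dagger v/|K^\dagger v|$ satisfies (8). ∎

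For a uniform system and a unit vector $x$, equations (3) and (4) give

$$x^\dagger P(H_{11})x=2+\sigma-2b\operatorname{Re}(x^\dagger F^\dagger x)+(\sigma-\tau_1)|F^\dagger x|^2+\tau|H_{11}^\dagger x|^2. \tag{11}$$

If $G_{11}=d$ and $H_{11}=h$ are nonnegative scalars, this reduces to

$$q_d(h)\triangleq2+\sigma-2bdh+\big(\tau+(\sigma-\tau_1)d^2\big)h^2.$$

**Lemma 3.** *Let the system be uniform and $d\ge0$. If $|F^\dagger x|\le d|H_{11}^\dagger x|$ at some frequency for a unit vector $x$, then $x^\dagger P(H_{11})x\ge q_d(h)$ there, for some $h\in[0,|H_{11}^\dagger x|]$.*

**Proof.** Choose $h$ in this interval with $dh=|F^\dagger x|$. In (11), use $\operatorname{Re}(x^\dagger F^\dagger x)\le dh$ and $\tau|H_{11}^\dagger x|^2\ge\tau h^2$. ∎

## 3 An LMI synthesis of left inverses

The inverse in Lemma 2 may have high degree. This section shows how to replace it by one of degree at most $m$. The degree bound in the following theorem is known [10]. We include a proof because we need a non-strict LMI with no rank assumptions. It combines the required supply of Willems [14] with the lurking isometry method; see [11].

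**Theorem 1.** *Let $\mathcal G(s)=D+C(sI-A)^{-1}B$, with $A$ Hurwitz of size at most $m$ and $(A,B)$ controllable. Let $E$ be a constant matrix. A contraction $S$ with $S\mathcal G=E$ exists if and only if some $X\ge0$ satisfies*

$$\begin{bmatrix}A^\dagger X+XA&XB\\B^\dagger X&E^\dagger E\end{bmatrix}\le\begin{bmatrix}C&D\end{bmatrix}^\dagger\begin{bmatrix}C&D\end{bmatrix}. \tag{12}$$

*In that case a solution of degree at most $m$ is $S=S_V$, where*

$$V=\begin{bmatrix}R(I+A)&RB\\0&E\end{bmatrix}\begin{bmatrix}R(I-A)&-RB\\C&D\end{bmatrix}^{+},\qquad R=(X/2)^{1/2}, \tag{13}$$

*and $+$ denotes the Moore–Penrose inverse.*

**Proof.** Suppose $S$ exists. Drive the system $\dot x=Ax+Bv$, $y=Cx+Dv$ from rest by a square-integrable input of compact support. Since $S$ is causal and contractive and maps $y$ to $Ev$,

$$\mathcal I(v)\triangleq\int_{-\infty}^0\big(|y|^2-|Ev|^2\big)\,dt\ge0.$$

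The map $v\mapsto x(0)$ is linear and onto, and $\mathcal I$ is a nonnegative Hermitian form. Therefore $\inf\{\mathcal I(v):x(0)=\xi\}$ is a nonnegative Hermitian form $\xi^\dagger X\xi$. Concatenating inputs gives

$$x(t)^\dagger Xx(t)\le x(0)^\dagger Xx(0)+\int_0^t\big(|y|^2-|Ev|^2\big)\,dt'.$$

Taking $v$ constant on $[0,t]$ and letting $t\downarrow0$ yields (12).

Conversely, assume (12), and write (13) as $V=M_1M_2^+$. With $\dot x=Ax+Bv$,

$$2\operatorname{Re}(x^\dagger X\dot x)=|R(x+\dot x)|^2-|R(x-\dot x)|^2.$$

So (12) says that $M_1^\dagger M_1\le M_2^\dagger M_2$. Hence $\|V\|\le1$ and $VM_2=M_1$. Apply this identity to $\operatorname{col}(x,v)$ with $x=(sI-A)^{-1}Bv$, and put $\xi=(1+s)Rx$. The result is $V\operatorname{col}(\lambda\xi,\mathcal Gv)=\operatorname{col}(\xi,Ev)$. By (5), $S_V\mathcal G=E$. ∎

**Remark 1.** Integrating (12) along a fixed trajectory from $0$ to $\xi$ gives $\xi^\dagger X\xi\le\int|y|^2dt$. The solutions $X$ therefore stay bounded when $(A,B)$ is fixed and $C,D$ range over a bounded set. In particular, for a minimal realization of $\mathcal G=G_{11}$ and $E=dI$, the maximum of $d^2$ subject to (12) and $X\geq 0$ is attained and equals $\delta^2$. If $\delta>0$, Theorem 1 gives a left inverse $L_\circ$ of degree at most $m$ with $\|L_\circ\|_\infty=1/\delta$.

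Now fix a minimal realization

$$[G_{11}\ \ N]=[D_u\ \ D_w]+C(sI-A)^{-1}[B_u\ \ B_w].$$

Its order is at most $m$.

**Corollary 1.** *Let $c,\alpha>0$ and $t=c^{-2}$. A left inverse satisfying*

$$L\big(c^2I+\alpha^{-1}NN^\dagger\big)L^\dagger\le I \tag{14}$$

*exists if and only if some $X\ge0$ satisfies*

$$\begin{bmatrix}A^\dagger X+XA&XB_u&XB_w\\B_u^\dagger X&I&0\\B_w^\dagger X&0&-\alpha I\end{bmatrix}\le t\begin{bmatrix}C&D_u&D_w\end{bmatrix}^\dagger\begin{bmatrix}C&D_u&D_w\end{bmatrix}. \tag{15}$$

*The inverse can then be chosen of degree at most $m$.*

**Proof.** Apply Theorem 1 to

$$\mathcal G=\begin{bmatrix}c^{-1}G_{11}&c^{-1}N\\0&\alpha^{1/2}I\end{bmatrix},\qquad E=[I\ \ 0].$$

The stable solutions of $S\mathcal G=E$ are exactly $S=[cL,\ -\alpha^{-1/2}LN]$ with $L$ a left inverse. Such an $S$ is a contraction if and only if (14) holds, and (12) becomes (15). ∎

## 4 Synthesis of coherent equalizers

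### 4.1 A passive equalizer of the order of the channel

Condition (14) trades the gain of an inverse against the noise it passes. Our guarantees come from linking its two parameters. Let $\beta=1/\varphi$, so that $\beta+\beta^2=1$, and put

$$\alpha(c)=1+\beta b\,\frac{1-c}{c},\qquad0<c\le1.$$

Consider the following problem in the variables $X,\alpha,t$:

$$\min t\quad\text{subject to (15)},\quad X\ge0,\quad\alpha\ge1,\quad\Big(1+\frac{\alpha-1}{\beta b}\Big)^2\le t. \tag{16}$$

By a Schur complement, this is a semidefinite program. With $t=c^{-2}$, its last constraint reads $\alpha\le\alpha(c)$, and increasing $\alpha$ relaxes (15). Any given left inverse satisfies (14) with $\alpha=\alpha(c)$ when $c$ is small. Hence (16) is feasible if and only if $\delta>0$.

If $\delta>0$, the minimum $t_\star$ is attained, by Remark 1. Then $c_\star=t_\star^{-1/2}$ is the largest $c\in(0,1]$ for which some left inverse satisfies (14) with $\alpha=\alpha(c)$. Let $L_\star$ be such an inverse for $c=c_\star$, of degree at most $m$. By (4),

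$$P(cL_\star)\le J(c)I,\qquad J(c)\triangleq\sigma_+(1-c)^2+2(1-c)+c^2\|L_\star N\|_\infty^2.$$

We minimize $J$ over $0\le c\le1/\|L_\star\|_\infty$ and set

$$H_{11}=\hat cL_\star,\qquad\hat c=\min\Big\{\frac1{\|L_\star\|_\infty},\ \frac{1+\sigma_+}{\sigma_++\|L_\star N\|_\infty^2}\Big\},\qquad\hat\gamma^2=J(\hat c). \tag{17}$$

A fraction with zero denominator is read as $+\infty$. If $\delta=0$, we set $H_{11}=0$ and $\hat\gamma^2=2+\sigma_+$.

**Theorem 2.** *For any passive channel with $m$ modes and any $\Sigma_u,\Sigma_w\ge0$, this $H_{11}$ is the top-left block of a passive equalizer with at most $m$ modes and error at most $\hat\gamma^2$. Moreover:*

*(i) $\hat\gamma^2\le\varphi^2\varkappa\,\gamma_\circ^2$. If $\Sigma_u=\sigma I$, then also*

$$2+\sigma-\hat\gamma^2\ge\varphi^{-1}(2+\sigma-\gamma_\circ^2).$$

*(ii) If $n_y=n$ and $\delta>0$, then $\hat\gamma^2\le2\varkappa\,\nu^2$. If in addition $\Sigma_u=\sigma I$, then*

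$$2+\sigma-\hat\gamma^2\ge\tfrac34(2+\sigma-\nu^2).$$

*(iii) If the system is uniform, the equalizer is optimal. With $\psi=\tau+(\sigma-\tau_1)\delta^2$,*

$$\hat\gamma^2=\gamma_\circ^2=\min_{0\le h\le1}q_\delta(h)=\begin{cases}2+\sigma+\psi-2b\delta,&\psi\le b\delta,\\[2pt]2+\sigma-b^2\delta^2/\psi,&\psi>b\delta.\end{cases} \tag{18}$$

*In this case a passive equalizer with $P_e<\gamma^2I$ on $\bar{\mathbf R}$ exists if and only if $\gamma^2$ exceeds (18).*

When $\Sigma_u=\sigma I$, the trivial choice $H_{11}=0$ has error $2+\sigma$. The second inequalities in (i) and (ii) thus bound from below the share of the possible improvement which the design achieves.

**Proof.** The function $H_{11}$ is a contraction of degree at most $m$, so Lemma 1 gives the equalizer. If $\delta=0$, Lemma 2(i), (ii) show that $\gamma_\circ^2\ge2+\sigma$, and (i) and (iii) follow. Assume from now on that $\delta>0$.

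Put $g(c)=\sigma(1-c)^2+2(1-c)$. For $0\le c\le1/\|L_\star\|_\infty$ we have $2+\sigma_+(1-c)\le\varkappa\big(2+\sigma(1-c)\big)$, and therefore

$$\hat\gamma^2\le J(c)\le\varkappa\big(g(c)+c^2\|L_\star N\|_\infty^2\big). \tag{19}$$

*Proof of (i).* Let $c=c_\star$, $\alpha=\alpha(c)$ and $\theta=c^2\alpha$. By (14) and (7), $c\|L_\star\|_\infty\le1$ and $\|L_\star N\|_\infty^2\le\alpha(1-c^2)$. Hence

$$\hat\gamma^2\le\varkappa U,\qquad U\triangleq g(c)+\theta(1-c^2).$$

We claim that

$$\gamma_\circ^2\ge\Gamma\triangleq2+\sigma-\theta-\frac{b^2}{\sigma+\alpha}. \tag{20}$$

If $c=1$, then $\Gamma=0$ and the claim is trivial. Let $c<1$, and suppose that some passive equalizer has error $\gamma^2<\Gamma$. Then $a=2+\sigma-\gamma^2$ satisfies $a-\theta>b^2/(\sigma+\alpha)$. Lemma 2 provides a left inverse $L$ which satisfies (9) at all frequencies. Add $\theta$ times the first inequality in (9) to the second, and complete the square:

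$$\sigma I+L(\theta I+NN^\dagger)L^\dagger\le b(K+K^\dagger)-(a-\theta)KK^\dagger\le\frac{b^2}{a-\theta}I.$$

The last constant is less than $\sigma+\alpha$, so $L$ satisfies (14) with a positive margin. By continuity, it satisfies (14) with $(c',\alpha(c'))$ for some $c'\in(c,1]$. This contradicts the maximality of $c_\star$ and proves (20).

It remains to compare $U$ with $\Gamma$. Using $1-\beta=\beta^2$, we have

$$\theta=c^2+\beta bc(1-c),\qquad\sigma+\alpha=\beta b(1+\beta c)/c.$$

Substitution gives

$$U=1-c^4+b(1-c)^2(1+\beta c+\beta c^2),\qquad\Gamma=1-c^2+b(1-c)^2\,\frac{1+\beta^2c}{1+\beta c}.$$

Here $1-c^4\le2(1-c^2)$, and $2<\varphi^2$. The function

$$(1+\beta c+\beta c^2)\,\frac{1+\beta c}{1+\beta^2c}$$

increases on $[0,1]$. At $c=1$ it equals $\varphi^2$, because $1+2\beta=\sqrt5$, $1+\beta=\varphi$ and $1+\beta^2=\sqrt5\,\beta$. Thus $U\le\varphi^2\Gamma$, which proves the first inequality.

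The second inequality follows from

$$\begin{aligned}(2+\sigma-U)-\beta(2+\sigma-\Gamma)&=c^4-\beta c^2+\beta bc^2\Big(c(1-c)+\frac1{1+\beta c}\Big)\\&\ge c^3\big(c+\beta(1-c)-\beta^2\big)\ge0,\end{aligned}$$

where we used $b\ge1$ and $(1+\beta c)^{-1}\ge1-\beta c$.

*Proof of (ii).* If $\nu^2\ge2+\sigma$, both claims follow from (19) with $c=0$. Let $a=2+\sigma-\nu^2>0$. Fix a frequency, and apply Lemma 2(iii) there to a constant matrix $Z$ which attains the minimum in (6). Since $G_{11}$ is square, the resulting $L$ equals $G_{11}^{-1}=L_\star$ at that frequency.

For a unit vector $v$, put $k=|K^\dagger v|$. Then (7) and (9) give

$$1\le|L_\star^\dagger v|\le k,\qquad|N^\dagger L_\star^\dagger v|^2\le2bk-ak^2-\sigma=k^2\big(\nu^2-g(1/k)\big). \tag{21}$$

The function $g$ decreases from $2+\sigma$ to $0$ on $[0,1]$. Define $c\in(0,1]$ by $g(c)=\nu^2$. By (21), $g(1/k)\le\nu^2$, so $ck\le1$. The frequency and $v$ were arbitrary, so $c\|L_\star\|_\infty\le1$ and $c^2\|L_\star N\|_\infty^2\le\nu^2$. Now (19) gives $\hat\gamma^2\le2\varkappa\nu^2$.

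Inequality (21) also implies $\|L_\star\|_\infty\le2b/a$ and $\sigma+\|L_\star N\|_\infty^2\le b^2/a$. If $\Sigma_u=\sigma I$, the admissible gain $c=a/(2b)$ therefore gives

$$2+\sigma-J(c)=2bc-c^2\big(\sigma+\|L_\star N\|_\infty^2\big)\ge\tfrac34a.$$

*Proof of (iii).* By (3), every left inverse satisfies $LNN^\dagger L^\dagger=\tau LL^\dagger-\tau_1I$. The norm of the left-hand side of (14) is thus

$$(c^2+\tau/\alpha)\|L\|_\infty^2-\tau_1/\alpha.$$

If $c_\star<1$, an inverse of smaller norm than $L_\star$ would allow $c_\star$ to be increased. If $c_\star=1$, then $\|L_\star\|_\infty=1$, which is minimal by (7). In both cases $\|L_\star\|_\infty=1/\delta$. Consequently,

$$\psi=\delta^2\big(\sigma+\|L_\star N\|_\infty^2\big)\ge0,\qquad J(h\delta)=q_\delta(h),$$

and $\hat\gamma^2=\min_{0\le h\le1}q_\delta(h)$.

Conversely, consider any passive equalizer. In case (i) of Lemma 2, its error is at least $2+\sigma=q_\delta(0)$. In case (ii), Lemma 3 shows that its error is at least $q_\delta(h)$ for some $h\in[0,1]$. Hence $\gamma_\circ^2=\hat\gamma^2$. Minimizing the quadratic gives (18). ∎

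**Remark 2.** Theorem 2 covers systems excluded from [5, Theorem 2]. If $\Sigma_w=0$ and $n_y>n$, the matrix $\bar E_1$ of [5] equals $G_{11}(\infty)\Sigma_u^TG_{11}(\infty)^\dagger$. It is singular, contrary to Assumption 2(i) there. If all inputs are in vacuum and $G_{11}\ne0$, the matrix $\Phi_\lambda$ of [5] is indefinite, contrary to Assumption 1. For nonuniform systems to which both methods apply, we do not claim that (17) always has the smaller error.

### 4.2 The gap to the frequency-wise bound

Without stable invertibility, $\gamma_\circ^2$ is not bounded by any multiple of $\nu^2$. For example, the lossless cavity $G_{11}=(s-1)/(s+1)$ has $\nu=\delta=0$ and $\gamma_\circ^2=2+\sigma$. For square, stably invertible channels with $\Sigma_u=\sigma I$, the next result shows that Theorem 2(ii) gives the exact worst case.

**Theorem 3.** *For any $0<d_1<d_2<1$ there is a sequence of passive channels with $n=n_y=1$, $\Sigma_u=0$ and $\delta>0$ such that*

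$$\nu^2=2-2d_1,\qquad\liminf\gamma_\circ^2\ge2-2d_1+2(d_2-d_1)d_1^2/d_2^2. \tag{22}$$

*Consequently, the constants $2$ and $3/4$ in Theorem 2(ii) cannot be improved, even by passive equalizers of unrestricted order.*

**Proof.** Let $\chi_j(\omega)=\omega^{2j}/(1+\omega^{2j})$. Scalar spectral factorization gives a stable $G_j$ with stable inverse and a stable $N_j$ such that

$$|G_j|^2=d_1^2+(d_2^2-d_1^2)\chi_j,\qquad|N_j|^2=2(d_2-d_1)\chi_j.$$

For large $\tau$, the row $[G_j\ \ \tau^{-1/2}N_j]$ is a contraction. Embed it in a passive system by Lemma 1. Give the second input the intensity $\tau$, and put all other inputs in vacuum. This channel has $G_{11}=G_j$ and

$$P(H_{11})=2-2\operatorname{Re}F+|N_j|^2|H_{11}|^2.$$

At $\omega=0$ the minimum in (6) is $2-2d_1$. At any frequency, a unimodular $Z$ achieves $2-2|G_j|+|N_j|^2$. This expression is convex in $\chi_j$ and equals $2-2d_1$ at $\chi_j=0$ and $\chi_j=1$. Hence $\nu^2=2-2d_1$.

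Put $\mu=2(d_2-d_1)/d_2^2$ and $f(p)=2-2p+\mu p^2$. The bound in (22) is $f(d_1)$, and $f$ decreases on $(-\infty,d_1]$ since $\mu d_1\le1/2$. Suppose that infinitely many of the channels admit equalizers with error at most $\gamma^2<f(d_1)$. Choose $\epsilon>0$ such that $f(p)>\gamma^2+\epsilon$ for all $p\le d_1+\epsilon$. The corresponding products $F_j=H_{11}G_j$ satisfy

$$|F_j|\le|G_j|\le d_2,\qquad2-2\operatorname{Re}F_j+\mu\chi_j(\operatorname{Re}F_j)^2\le\gamma^2.$$

Hence $\limsup\operatorname{Re}F_j\le d_1$ for $|\omega|<1$, and $\liminf\operatorname{Re}F_j\ge d_1+\epsilon$ for $|\omega|>1$.

A subsequence converges weak-$*$ to some $F$ in the unit ball of $H_\infty$. By Fatou's lemma, $\operatorname{Re}F\le d_1$ almost everywhere on $|\omega|<1$, and $\operatorname{Re}F\ge d_1+\epsilon$ almost everywhere on $|\omega|>1$. The boundary values of $F$ on the two bands thus lie in two disjoint compact convex sets.

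By Runge's theorem, there are polynomials converging uniformly to $0$ on the first set and to $1$ on the second. Composing them with $F$ shows that the indicator of $\{|\omega|>1\}$ belongs to $H_\infty$. This is impossible, since a nonzero $H_\infty$ function cannot vanish on a boundary set of positive measure. So (22) holds.

Finally, with $d_1=1-\eta$ and $d_2=1-\eta^2$, the ratio $f(d_1)/\nu^2$ tends to $2$ as $\eta\downarrow0$. With $d_2=2d_1$, we have $2-f(d_1)=\frac34(2-\nu^2)$. ∎

### 4.3 Robust equalization

In this subsection $\sigma,\tau,r\ge0$ are given bounds, $b=1+\sigma$, and $q_d$ is taken with $\tau_1=\tau$. Let $\mathscr U$ consist of all passive channels $\tilde G$, of any order and with any number of environment inputs, together with all intensities, such that

$$\|\tilde G_{11}-G_{11}\|_\infty\le r,\qquad0\le\Sigma_u\le\sigma I,\qquad0\le\Sigma_w\le\tau I.$$

The quantities $\delta$, $L_\circ$ and $F$ refer to the nominal passive channel $G$.

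**Theorem 4.** *Let $d=\max\{\delta-r,0\}$. Then*

$$\min_{H\ \mathrm{passive}}\ \sup_{\mathscr U}\|P_e\|_\infty=\min_{0\le h\le1}q_d(h). \tag{23}$$

*The minimum is attained with at most $m$ modes. One may take $H_{11}=0$ if $d=0$, and otherwise $H_{11}=h\delta L_\circ$ with the minimizing $h$.*

**Proof.** Expression (4) increases with $\Sigma_u$ and $\Sigma_w$. We may therefore take $\Sigma_u=\sigma I$ and $\Sigma_w=\tau I$. Then every channel in $\mathscr U$ is uniform, and (11) holds with $\tilde F=H_{11}\tilde G_{11}$ in place of $F$.

*Upper bound.* For $d=0$, the choice $H_{11}=0$ gives $2+\sigma=\min q_0$. Let $d>0$ and $H_{11}=h\delta L_\circ$, so that $\|H_{11}\|_\infty=h\le1$. For a unit vector $x$, write $\tilde F^\dagger x=hdx+\zeta$. Then $|\zeta-hrx|\le hr$, so $p=\operatorname{Re}(x^\dagger\zeta)$ satisfies $p\ge0$ and $|\zeta|^2\le2hrp$. By (11),

$$x^\dagger P_ex\le q_d(h)+(\sigma-\tau)\big(|\zeta|^2+2hdp\big)-2bp.$$

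Since $0\le|\zeta|^2+2hdp\le2h\delta p\le2p$ and $\sigma-\tau<b$, this is at most $q_d(h)$.

*Lower bound.* Let $H_{11}$ be any contraction. In case (i) of Lemma 2, the nominal channel already gives error at least $q_d(0)$. In case (ii), fix $\delta'>\delta$. By (8) and continuity, there are a finite frequency $\omega_0$ and a unit vector $x$ such that

$$\xi=\frac{H_{11}(i\omega_0)^\dagger x}{|H_{11}(i\omega_0)^\dagger x|}\qquad\text{satisfies}\qquad|G_{11}(i\omega_0)^\dagger\xi|<\delta'.$$

With $\rho=\min\{1,r/\delta'\}$ and $\epsilon>0$, define

$$\tilde G_{11}=(I-\rho\chi\,\xi\xi^\dagger)G_{11},\qquad\chi(s)=\frac{\epsilon}{s-i\omega_0+\epsilon}.$$

On the imaginary axis $|\chi-\frac12|=\frac12$, so $|\chi|\le1$ and $|1-\rho\chi|\le1$. Thus $\tilde G_{11}$ is a contraction, and by Lemma 1 it belongs to a passive channel.

The inequality $|G_{11}^\dagger\xi|<\delta'$ holds in a neighborhood of $\omega_0$. Outside that neighborhood, $\chi\to0$ uniformly as $\epsilon\to0$. For small $\epsilon$ we therefore have $\|\tilde G_{11}-G_{11}\|_\infty\le\rho\delta'\le r$, and the channel lies in $\mathscr U$.

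At $\omega_0$ we have $\tilde F^\dagger x=(1-\rho)F^\dagger x$. Lemma 3 then applies with $d'=(1-\rho)\delta'=\max\{\delta'-r,0\}$, and shows that the error is at least $\min_{0\le h\le1}q_{d'}(h)$. Letting $\delta'\downarrow\delta$ proves (23). ∎

### 4.4 Active equalizers

We return to a known passive channel and admit every stable, physically realizable linear equalizer with vacuum auxiliary inputs. Its output has the form

$$\hat u=H_{11}y+H_{12}z+T_{11}y^\#+T_{12}z^\#,$$

where $\#$ denotes the vector of adjoint operators. By [2, equations (17), (18)],

$$H_{11}H_{11}^\dagger+H_{12}H_{12}^\dagger=I+T_{11}T_{11}^\dagger+T_{12}T_{12}^\dagger,\qquad P_e\ge Q(H_{11})+H_{12}H_{12}^\dagger,$$

with equality in the second relation when $T_{11}=0$. Here

$$Q(H_{11})\triangleq(H_{11}W-E)(H_{11}W-E)^\dagger=P(H_{11})+H_{11}H_{11}^\dagger-I,$$

$$W=\big[G_{11}(I+\Sigma_u^T)^{1/2}\ \ \ G_{12}(I+\Sigma_w^T)^{1/2}\big],\qquad E=\big[(I+\Sigma_u^T)^{1/2}\ \ \ 0\big].$$

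The second expression for $Q$ follows from (2). In particular, every linear equalizer satisfies

$$P_e\ge Q(H_{11}),\qquad P_e\ge P(H_{11}). \tag{24}$$

Let $\gamma_a^2\le\gamma_\circ^2$ be the infimum of the error over this class.

Any stable $H_{11}$ of degree at most $m$ can be implemented as follows. Choose $h\ge\max\{1,\|H_{11}\|_\infty\}$. Apply the static amplifier $y\mapsto hy+\sqrt{h^2-1}\,z_0^\#$, with $z_0$ in vacuum, and then the passive system which Lemma 1 associates with $H_{11}/h$. We call this an *amplified equalizer*. It has at most $m$ modes and $T_{11}=0$, and

$$P_e=Q(H_{11})+I-h^{-2}H_{11}H_{11}^\dagger\le P(H_{11})+(h^2-1)I. \tag{25}$$

**Theorem 5.** *(i) If the system is uniform, an amplified equalizer attains $\gamma_a^2$. If $b\delta\le1+\psi$, then $\gamma_a^2=\gamma_\circ^2$. Otherwise*

$$\gamma_a^2=b-\frac{b^2\delta^2}{1+\psi}<\gamma_\circ^2.$$

*(ii) For arbitrary $\Sigma_u,\Sigma_w\ge0$ and every $\gamma>\gamma_a$, some amplified equalizer has error at most $3\gamma^2$.*

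**Proof.** (i) By (24), for every unit vector $x$,

$$x^\dagger P_ex\ge x^\dagger P(H_{11})x+\max\{|H_{11}^\dagger x|^2-1,0\}.$$

Lemma 2(i), (ii) and Lemma 3 do not require $H_{11}$ to be contractive. They give

$$\gamma_a^2\ge\min_{h\ge0}\big[q_\delta(h)+\max\{h^2-1,0\}\big]. \tag{26}$$

The bracket is convex in $h$. If $b\delta\le1+\psi$, it has a minimizer in $[0,1]$, and the passive equalizer of Theorem 2 attains (26). Otherwise its unique minimizer is $h=b\delta/(1+\psi)>1$. Then $H_{11}=h\delta L_\circ$ satisfies $P(H_{11})\le q_\delta(h)I$ by (11), and it attains (26) by (25). Evaluating the minimum gives the stated value.

(ii) By (24), some stable $H_{11}$ has $\|Q(H_{11})\|_\infty<\gamma^2$.

Suppose first that $\gamma^2\ge1/2$. For small $\epsilon>0$, the function

$$S=\big[\epsilon H_{11},\ \ \gamma^{-1}(E-H_{11}W)\big]$$

is a contraction with $S\operatorname{col}(\epsilon^{-1}W,\gamma I)=E$. Theorem 1 gives a contractive solution $[S_1\ \ S_2]$ of degree at most $m$, and $Q(S_1/\epsilon)=\gamma^2S_2S_2^\dagger\le\gamma^2I$. By (25), the amplified equalizer built from $S_1/\epsilon$ has error at most $\gamma^2+1\le3\gamma^2$.

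Now let $\gamma^2<1/2$. By (4),

$$\gamma^2I\ge Q(H_{11})\ge I-F-F^\dagger+H_{11}(I+NN^\dagger)H_{11}^\dagger.$$

So $F+F^\dagger>0$, and the left inverse of Lemma 2(ii) satisfies

$$L(I+NN^\dagger)L^\dagger\le K+K^\dagger-(1-\gamma^2)KK^\dagger\le h^2I,\qquad h^2\triangleq\frac1{1-\gamma^2}.$$

By Corollary 1 with $c=1/h$ and $\alpha=h^2$, we may replace $L$ by a left inverse of degree at most $m$ with the same bound $h^2I$. Then $\|L\|_\infty\le h$ and $Q(L)=L(I+NN^\dagger)L^\dagger-I\le(h^2-1)I$. By (25) and (7), the amplified equalizer built from $L$ has error at most

$$h^2-h^{-2}=\frac{\gamma^2}{1-\gamma^2}+\gamma^2\le3\gamma^2.\qquad∎$$

### 4.5 An algorithm for the passive equalizer

The construction behind Theorem 2 needs neither a search over $\gamma$ nor a frequency grid.

**Algorithm 1**

1. Find a minimal realization of $[G_{11}\ \ N]$ and solve (16). If it is infeasible, set $H_{11}=0$ and go to Step 4.
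2. Put $c=t_\star^{-1/2}$ and $\alpha=\alpha(c)$. Apply (13), with the optimal $X$, to the system in the proof of Corollary 1. Divide the first $n_y$ columns of $S_V$ by $c$ to obtain $L_\star$.
3. Compute $H_{11}$ and $\hat\gamma^2$ from (17), and the lower bound $\Gamma$ from (20).
4. Complete $H_{11}$ to a passive equalizer using Lemma 1.

## 5 Illustrative examples

The benchmark of [4,5] consists of a cavity and three beam splitters. In the notation of [5], with $k^2<1/2$,

$$G_{11}(s)=-k_c\,\frac{(1-2k^2)(s+i\Omega)+\kappa}{s+i\Omega+\kappa},\qquad NN^\dagger=\sigma_{w_1}^2\big(k_c^2-|G_{11}|^2\big)+(1-k_c^2)\sigma_{w_2}^2.$$

The system is therefore uniform for all noise intensities, with

$$\sigma=\sigma_u^2,\qquad\tau_1=\sigma_{w_1}^2,\qquad\tau=k_c^2\sigma_{w_1}^2+(1-k_c^2)\sigma_{w_2}^2.$$

The inverse of $G_{11}$ is stable, and $\delta=|G_{11}(\infty)|=k_c(1-2k^2)$. By Theorem 2(iii), an optimal equalizer has

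$$H_{11}(s)=-\min\Big\{1,\frac{b\delta}{\psi}\Big\}\,\frac{s+i\Omega+\kappa}{s+i\Omega+\kappa/(1-2k^2)}.$$

The values used in [5] are $\sigma_u^2=0.1$, $\sigma_{w_1}^2=0.2$, $k=0.4$ and $k_c^2=1/2$. They give $\delta^2=0.2312$ and $\psi=0.07688+\sigma_{w_2}^2/2$. The table compares (18) with the figures reported there.

| $\sigma_{w_2}^2$ | Grid lower bound in [5] | Optimum (18) | Level certified in [5] |
|---|---|---|---|
| $0.2$ | $1.2068$ | $1.2190$ | $1.2506$ |
| $3$ | $1.9191$ | $1.9226$ | $1.9448$ |

Since $b\delta\approx0.529<1$, Theorem 5(i) shows that no active linear equalizer does better, at any value of $\sigma_{w_2}^2$.

As a second example, take a two-sided cavity with both outputs collected, $G_{11}=(s+1)^{-1}\operatorname{col}(s,1)$, in a vacuum environment. By Remark 2, the method of [5] does not apply. The constant matrix $[1\ \ 1]$ is a left inverse. Its norm is minimal because $|G_{11}(1)|=1/\sqrt2$, so $\delta=1/\sqrt2$. A balanced beam splitter is then an optimal passive equalizer, and

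$$\gamma_\circ^2=2-\sqrt2+\big(\tfrac32-\sqrt2\big)\sigma,$$

whereas $\nu=0$.

## 6 Conclusions

For passive channels with thermal inputs, a scaled left inverse of the order of the channel gives an equalizer whose distance from the optimum is bounded in advance. For uniform systems it solves the passive and active problems exactly. It also solves the minimax problem with norm-bounded channel uncertainty and scalar intensity bounds. For square, stably invertible channels with equal signal intensities, the worst-case ratio between the passive optimum and the frequency-wise bound is exactly two.

For nonuniform systems our results are approximation guarantees. We do not know whether the factor $\varphi^2\varkappa$ in Theorem 2(i) or the factor $3$ in Theorem 5(ii) is best possible with $m$ modes. Active channels and squeezed inputs have not been treated.
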